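# On Bounding Batch Teaching Complexity by VCD in a Single Sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

In subset teaching, every concept starts out with all of its labeled examples. Examples are then discarded, subject to the rule that the remaining ones must not be contained in the set held by another concept. Mansouri, Simon, Singla, and Zilles proved that the resulting complexity parameter, $\mathrm{STD}_{\min}$, never exceeds the VC-dimension (VCD). This paper gives a simpler proof of their theorem. We visit each instance once and discard it wherever the rule permits. Reading this process backwards shows that the instances retained by any one concept form a shattered set. The argument uses nothing beyond the definitions.

## 1 Introduction

Machine teaching studies how few labeled examples suffice to convey a target concept when the examples are chosen by a helpful teacher [Goldman and Kearns, 1995]. The answer depends on the extent to which teacher and learner may cooperate, and a recurring question is which models of cooperation have a complexity bounded by the VC-dimension (VCD).

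For the Recursive Teaching Dimension [Zilles et al., 2011] and the No-Clash Teaching Dimension [Kirkpatrick et al., 2019], an upper bound quadratic in VCD follows from the work of Hu et al. [2017]. Matching lower bounds were recently presented by Hanneke and Shaeiri [2026] and announced by Benevides et al. [2026]. By contrast, Mansouri et al. [2022] defined a variant $\mathrm{STD}_{\min}$ of the subset teaching dimension of Zilles et al. [2011] and showed, as their main result, that
$$\mathrm{STD}_{\min}(\mathcal C)\le \mathrm{VCD}(\mathcal C)$$
for every finite concept class $\mathcal C$. Simon and Telle [2025] quote this inequality when placing $\mathrm{STD}_{\min}$ in a hierarchy of matching parameters. We know of no proof other than the original one.

That proof is built on the decomposition of a class into its restriction and its reduction [Floyd and Warmuth, 1995]. It recursively obtains a teaching sequence for each of the two classes, using the fact that the reduction has smaller VCD. Both sequences are then normalized so that their final sets have prescribed sizes, and they are combined in two stages. A case analysis for each stage shows that the combination is admissible.

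Our proof needs no decomposition, normalization, or combination of sequences. We use a single greedy rule that is admissible by design and does not refer to VCD. The bound follows from one observation: if an example cannot be discarded, then some other concept holds the same examples, except that the label of this one is flipped.

Two ideas are borrowed. The first round of our construction coincides with the first step of the construction by Mansouri et al. [2022]. Processing the instances one at a time and tracing shattered sets back to the original class is the pattern of the down-shifting proof of Sauer's lemma [Alon, 1983, Frankl, 1983], which we discuss in Section 4.

## 2 Preliminaries

Let $X=\{x_1,\dots,x_n\}$ be a finite domain, enumerated in any order. A *concept* is a map $C:X\to\{0,1\}$, and a *concept class* $\mathcal C$ is a non-empty set of concepts. A set $Y\subseteq X$ is *shattered* by $\mathcal C$ if every labeling of $Y$ agrees with some concept in $\mathcal C$. The largest size of a shattered set is $\mathrm{VCD}(\mathcal C)$.

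A *teacher* $T$ assigns to each $C\in\mathcal C$ a set $T(C)$ of labeled examples of the form $(x,C(x))$. Its *order* is $\max_{C\in\mathcal C}|T(C)|$. It is an *antichain teacher* if $T(C)\not\subseteq T(C')$ whenever $C\ne C'$.

**Definition 1 (Mansouri et al. [2022])** *Teachers $T_0,T_1,\dots$ form a subset teaching sequence for $\mathcal C$ if the following conditions hold for all $C\in\mathcal C$ and $k\ge1$:*

1. $T_0(C)=\{(x,C(x))\mid x\in X\}$;
2. $T_k(C)\subseteq T_{k-1}(C)$;
3. $T_k(C)\not\subseteq T_{k-1}(C')$ *for every* $C'\in\mathcal C\setminus\{C\}$.

*Such a sequence is eventually constant, and its order is the order of its final teacher. The least order of a subset teaching sequence for $\mathcal C$ is denoted by $\mathrm{STD}_{\min}(\mathcal C)$.*

## 3 Relationship of $\mathrm{STD}_{\min}$ to VCD

In round $k$ of our construction, every concept discards its example for $x_k$ unless Condition 3 forbids it.

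**Definition 2** *The sweep of $\mathcal C$ is the following sequence of teachers. Let $T_0$ be as in Condition 1. For $k=1,\dots,n$, say that a concept $C'\in\mathcal C\setminus\{C\}$ blocks $C$ in round $k$ if*
$$T_{k-1}(C)\setminus\{(x_k,C(x_k))\}\ \subseteq\ T_{k-1}(C'),$$
*and set*
$$T_k(C)=\begin{cases}T_{k-1}(C)&\text{if some concept blocks } C \text{ in round } k,\\ T_{k-1}(C)\setminus\{(x_k,C(x_k))\}&\text{otherwise.}\end{cases}$$
*For $k>n$, set $T_k=T_n$.*

**Theorem 3** *The sweep of any concept class $\mathcal C$ is a subset teaching sequence. For every $C\in\mathcal C$, the set of instances occurring in $T_n(C)$ is shattered by $\mathcal C$. In particular, $\mathrm{STD}_{\min}(\mathcal C)\le\mathrm{VCD}(\mathcal C)$.*

**Proof.** First, we verify Definition 1. Conditions 1 and 2 hold by construction, and $T_0$ is an antichain teacher. Suppose that $T_{k-1}$ is an antichain teacher, and let $C\neq C'$. Then $T_k(C)\not\subseteq T_{k-1}(C')$, because either $T_k(C)=T_{k-1}(C)$, or $C$ discarded an example and so was not blocked by $C'$. This is Condition 3. Since $T_k(C')\subseteq T_{k-1}(C')$, it also makes $T_k$ an antichain teacher, which completes the induction.

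Second, call a set of labeled examples *$k$-covered* if it is contained in $T_k(C)$ for some $C\in\mathcal C$. We claim the following for $1\le k\le n$.

> $(\ast)$ A $k$-covered set $S$ is $(k-1)$-covered. If $x_k$ occurs in $S$, then the set obtained from $S$ by flipping the label of $x_k$ is $(k-1)$-covered as well.

The first assertion follows from Condition 2. For the second, let $(x_k,b)\in S\subseteq T_k(C)$. As $C$ kept $(x_k,b)$ in round $k$, some $C'\ne C$ satisfies
$$S\setminus\{(x_k,b)\}\ \subseteq\ T_{k-1}(C)\setminus\{(x_k,b)\}\ \subseteq\ T_{k-1}(C').$$
The set $T_{k-1}(C')$ still contains an example for $x_k$, since no such example is discarded before round $k$. This example is not $(x_k,b)$, for otherwise $T_{k-1}(C)\subseteq T_{k-1}(C')$, contrary to the antichain property. So it is $(x_k,1-b)$, which proves $(\ast)$.

Now start with the $n$-covered set $T_n(C)$ and apply $(\ast)$ for $k=n,\dots,1$, choosing freely whether to flip the label of $x_k$ whenever $x_k$ occurs. It follows that every relabeling of $T_n(C)$ is $0$-covered, i.e., agrees with a concept in $\mathcal C$. Hence the instances in $T_n(C)$ form a shattered set, and $|T_n(C)|\le\mathrm{VCD}(\mathcal C)$. $\square$

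Table 1 illustrates the sweep on Warmuth's class [Doliwa et al., 2014], whose VCD is 2. To see $(\ast)$ at work, suppose we wish to flip both labels in $T_5(C_9)=\{(x_3,0),(x_5,1)\}$. In round 5, the concept $C_9$ was blocked by $C_1$, so $\{(x_3,0),(x_5,0)\}\subseteq T_4(C_1)\subseteq T_3(C_1)$. In round 3, the concept $C_1$ was blocked by $C_3$, so $\{(x_3,1),(x_5,0)\}\subseteq T_2(C_3)$. Thus $C_3$ realizes the desired labeling.

| concept | $T_0$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $T_5$ |
|---|---|---|---|---|---|---|
| $C_1$ | `11000` | `*1000` | `**000` | `**000` | `**000` | `**00*` |
| $C_2$ | `11010` | `*1010` | `**010` | `**010` | `**010` | `**01*` |
| $C_3$ | `01100` | `*1100` | `**100` | `**100` | `**1*0` | `**1**` |
| $C_4$ | `01101` | `*1101` | `*1101` | `*1*01` | `*1*01` | `*1*0*` |
| $C_5$ | `00110` | `00110` | `0*110` | `0**10` | `0***0` | `0****` |
| $C_6$ | `10110` | `10110` | `1*110` | `1**10` | `1***0` | `1****` |
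| $C_7$ | `00011` | `*0011` | `*0011` | `*0*11` | `*0*11` | `*0*1*` |
| $C_8$ | `01011` | `*1011` | `*1011` | `*1*11` | `*1*11` | `*1*1*` |
| $C_9$ | `10001` | `*0001` | `**001` | `**001` | `**0*1` | `**0*1` |
| $C_{10}$ | `10101` | `*0101` | `*0101` | `*0*01` | `*0*01` | `*0*0*` |

Table 1: The sweep of Warmuth's class. Each string lists the labels of $x_1,\dots,x_5$, with an asterisk in place of a discarded example.

## 4 A Note on Down-Shifting

Down-shifting a set system at an instance $x$ removes $x$ from each set, unless the result is already a member of the system [Alon, 1983, Frankl, 1983]. Doing so once for each instance turns every member into a set shattered by the original system. The resulting sets are the order-shattered sets of Anstee et al. [2002]; see Sali and Yan [2026].

The sweep differs from down-shifting in two respects. It removes labeled examples, whatever their label, and it blocks a removal on grounds of *inclusion* rather than equality. Blocking is therefore not symmetric. In round 5 of Table 1, for instance, $C_1$ blocks $C_9$, while $C_9$ does not block $C_1$. Without this block, $C_9$ would be left with $\{(x_3,0)\}$, a proper subset of $T_5(C_1)$.

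Mansouri et al. [2022] exclude inclusions of this kind by controlling the sizes of all sets, which is the purpose of their normalization. Property $(\ast)$ explains why such control is unnecessary. Whenever an inclusion forces a concept to keep an example, the blocking concept supplies the opposite label, and this is all that shattering requires.

## 5 Conclusions

We have derived the bound $\mathrm{STD}_{\min}\le\mathrm{VCD}$ for all finite concept classes from one greedy pass over the domain. The proof gives slightly more than the inequality. Every ordering of the domain works, the sequence is constant after at most $|X|$ rounds, and each concept is taught on a shattered set. Since a round consists of at most $|\mathcal C|^2$ inclusion tests, the final teacher can be computed from the table of $\mathcal C$ in time $O(|\mathcal C|^2|X|^2)$, without knowledge of $\mathrm{VCD}(\mathcal C)$.
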